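# Unpaired Images at Vanishing Data Scales: A Sharp Logarithmic Threshold in the Sparse Teacher Model of Brain-to-image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-to-image reconstruction relies on a translator from brain activity to latent image features. Recordings for training it are scarce, whereas the features of further images can be computed without any recording. We determine how far such unpaired images can reduce the number of recordings in the student–teacher model of Otsuka, Nagano, and Kamitani. This model has $d$ isotropic Gaussian inputs and $d$ noisy outputs, each depending with equal weights on a random fraction $a$ of the inputs. We fix $a$ and the noise level $\sigma>0$ and let $d\to\infty$. From pairs alone, a non-vanishing gain requires order $d$ recordings. With $N$ unpaired images and $N/d\to\infty$, we prove an all-or-nothing transition at $2\log d/\Psi$ recordings, where $\Psi$ is an explicit function of $(1-a)/\sigma^2$. Above this threshold, a translator based on exhaustive search reaches the noise floor. Below it, no translator asymptotically improves on ignoring the training data, however large $N$ is. The main step is an entropy formula for a permutation hidden behind any known linear map of bounded norm. For much sparser teachers, we also give a polynomial-time translator that uses $O(\log d)$ recordings.

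## 1 Introduction

Brain-to-image reconstruction aims to recover visual content that was never presented during training. In the Translator–Generator pipeline (Shirakawa et al., 2025), a translator predicts latent features from brain activity, and a generator turns them into an image. The translator is learned from $n$ brain–image pairs, where $n$ is usually far below the latent dimension $d$.

Otsuka et al. (2025) studied this problem through the data scale $n/d$. They analyzed output dimension collapse (ODC), in which the predictions of naive regression stay in the span of the training outputs. In a sparse student–teacher model, they then derived expressions for the gain from variable selection when $n/d$ tends to a positive constant. The predicted gain is small at the noise level that they associate with current fMRI data, which led them to recommend lower measurement noise.

Their diagnostic for ODC uses the fact that latent features are available without brain activity. Their translators do not use this fact, and they fit each output separately. Yet two features that depend on the same voxels are correlated across images. Unpaired images therefore carry information about which features share voxels, although they cannot reveal which voxels are shared.

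In this paper, we find how far this information can improve prediction in the same model. Our contributions are:

1. a sharp threshold of $2\log d/\Psi$ pairs, at fixed sparsity ratio and noise level and with $N\gg d$ unpaired images, whose lower bound covers all linear and nonlinear translators (Theorem 1);
2. a formula for the posterior entropy of a permutation of Gaussian inputs observed through a known linear map of bounded norm (Theorem 2); and
3. a polynomial-time translator that uses $O(\log d)$ pairs and $o(d)$ unpaired images when each output depends on between $(\log d)^2$ and $d^{1/5}$ voxels (Proposition 2).

## 2 Preliminaries

Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. We keep the data-generating process of Otsuka et al. (2025).

**Assumption 1 (Sparse teacher).** The columns of $B\in\{0,1\}^{d\times d}$ are independent and uniform among the vectors with $s$ ones, where $1\le s<d$. The teacher is $W=B/\sqrt s$. Given $W$, samples are independent copies of $(x,y)$, where
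$$y=W^\top x+\sigma z$$
and $x,z\sim\mathcal N(0,I_d)$ are independent. The parameters $a=s/d$ and $\sigma>0$ are known.

**Definition 1 (Translator with unpaired images).** The training data consist of $n$ pairs $(x,y)$ and $N$ further samples in which only $y$ is observed. A translator is any measurable map from these data and a test input $x_{\rm te}$ to a prediction $\hat y_{\rm te}$. Its error is $R=\frac1d\mathbb E\|\hat y_{\rm te}-y_{\rm te}\|^2$, averaged over the teacher and all samples. The smallest error of any translator is denoted by $R^*(n,N)$.

We work with the centered teacher
$$V=W-\mathbb EW=(B-a\mathbf 1\mathbf 1^\top)/\sqrt s.$$
Its columns have squared norm $1-a$, and $W^\top W=V^\top V+a\mathbf 1\mathbf 1^\top$. After subtracting the known term $(\mathbb EW)^\top x$, we stack the pairs as $Y=XV+\sigma Z$. The posterior mean is the optimal prediction, so
$$R^*(n,N)=\sigma^2+1-a-\frac1d\,\mathbb E\big\|\mathbb E[V\mid\text{data}]\big\|_F^2. \tag{1}$$
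Thus $R^*$ lies between the noise floor $\sigma^2$ and the error $\sigma^2+1-a$ attained without training data. We write $\kappa=(1-a)/\sigma^2$.

## 3 Related work

Beliy et al. (2019) used unpaired images empirically for fMRI reconstruction. For a scalar response in fixed dimension, Balabdaoui and Chen (2026) quantified the reduction in asymptotic variance due to unmatched samples. Balabdaoui et al. (2025) connected multi-response unmatched regression to independent component analysis, which identifies the weights up to a signed permutation when the inputs are independent and non-Gaussian. Our inputs are Gaussian, so identification must come from the weights.

Identifying a factor through its sparsity is the basis of dictionary learning (Spielman et al., 2012). Chen et al. (2022) recover a random Boolean factor in polynomial time from its exact Gram matrix, with $\tilde\Omega(ds)$ outputs in our notation. Barbier et al. (2024) give numerical and mean-field evidence for a factorization phase under noise in proportional dimensions. We need a stable recovery statement with only $d$ outputs and prove it as an ingredient (Proposition 3).

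The closest sharp results concern Gaussian database alignment. There, $d$ independent records can be matched almost exactly once the mutual information per record exceeds $\log d$ (Dai et al., 2019, 2023). Wang and Hu (2026) allow an unknown geometry within the records. In shuffled regression, the samples are permuted (Lufkin et al., 2024). In our problem the permuted records are voxels, and they are mixed with one another before observation. The likelihood therefore does not factor over records or over cycles of the permutation.

All-or-nothing transitions are known for sparse regression (Reeves et al., 2019) and for noiseless discrete channels (Niles-Weed and Zadik, 2021). From these works we take the argument that nothing can be estimated while each sample still delivers the maximal amount of information.

## 4 A sharp threshold for the number of recordings

We first record what a small number of images can achieve. The following is a routine information bound in the spirit of Wainwright (2009).

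**Proposition 1 (Limit set by the number of images).** Under Assumption 1, for all $n$ and $N$,
$$R^*(n,N)\ge\sigma^2+1-a-\frac{n+N}{2s}\log(1+\kappa).$$

A proof is given in Appendix A.2. For fixed $a$ and $\sigma$, every translator trained on pairs alone thus loses its entire gain as $n/d\to0$. Our main result shows that almost none of the required images need a brain recording.

Define
$$\Psi=2\log\frac{1+\sqrt{1+4\kappa}}2-\frac{(\sqrt{1+4\kappa}-1)^2}{4\kappa},\qquad n^*=\frac{2\log d}{\Psi}.$$
The constant $\Psi$ is the mean of $\log(1+\kappa\lambda)$ when $\lambda$ follows the Marchenko–Pastur law with ratio one (Verdú and Shamai, 1999).

**Theorem 1 (All-or-nothing transition).** Under Assumption 1, fix $a\in(0,1)$, $\sigma>0$, and $\beta\in(0,1)$, and let $d\to\infty$ with $s=ad$.

(i) If $n\ge(1+\beta)n^*$ and $N/d\to\infty$, then $R^*(n,N)\to\sigma^2$.

(ii) If $n\le(1-\beta)n^*$, then $R^*(n,N)\to\sigma^2+1-a$ for every sequence $N$.

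A proof is given in Appendix A.7. The critical data scale is of order $(\log d)/d$ at every fixed noise level, and noise affects only the constant. For $a=0.01$, the two noise levels used by Otsuka et al. give $n^*\approx0.53\log d$ at $\sigma=0.1$ and $n^*\approx52\log d$ at $\sigma=5$. By Proposition 1, the condition on $N$ is optimal up to a factor that grows arbitrarily slowly.

The structure of the teacher is essential, as a standard symmetry argument shows. Suppose instead that $W$ has independent $\mathcal N(0,1/d)$ entries, and let $P_X$ project onto the span of the training inputs. Replacing $W$ by $(2P_X-I)W$ preserves its law, $XW$, and $W^\top W$. The posterior mean of $(I-P_X)W$ is therefore zero, and $R^*\ge\sigma^2+1-n/d$ for every $N$.

## 5 Leveraging unpaired images

Unpaired features have covariance $W^\top W+\sigma^2I$, and $s(W^\top W)_{kl}$ counts the voxels shared by outputs $k$ and $l$. When the teacher is very sparse, the outputs driven by one voxel can be read off from these counts. Summing those outputs produces a pooled feature whose correlation with that voxel does not shrink with $s$. A correlation filter applied to the pooled features then needs very few pairs.

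**Proposition 2 (An efficient translator for very sparse teachers).** Under Assumption 1, fix $\sigma$ and suppose that $(\log d)^2\le s\le d^{1/5}$. There is a constant $C=C(\sigma)$ such that, if $N\ge Cs^2\log d$ and $n\ge C\log d$, a polynomial-time algorithm recovers $W$ exactly w.h.p.

A proof is given in Appendix A.3. In this regime, Proposition 1 requires order $s$ recordings when $N=0$.

When $a$ is fixed, any two outputs share many voxels, and this procedure fails. A Gram matrix determines a real factor only up to an orthogonal transformation. However, the only transformations that keep the entries of a typical teacher nearly two-valued are close to signed permutations.

**Proposition 3 (Stable identification up to voxel labels).** Under Assumption 1, fix $a,\eta\in(0,1)$ and let $s=ad$. There are $\varepsilon>0$ and deterministic sets $\mathcal V_\eta$ of possible values of $V$ such that the following holds w.h.p. We have $V\in\mathcal V_\eta$, and every $V'\in\mathcal V_\eta$ with
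$$\|V'^\top V'-V^\top V\|_F^2\le\varepsilon^2d$$
satisfies $\|V'-SV\|_F^2\le\eta d$ for some signed permutation matrix $S$.

A proof is given in Appendix A.4. The sample covariance reaches this accuracy when $N/d\to\infty$. The pairs are then needed only to attach a voxel label and a sign to each row.

## 6 Quantifying the cost of voxel labels

For a matrix $M$ and $T\subseteq[d]$, let $M_T$ consist of the rows indexed by $T$, and define
$$\psi_M(T)=\tfrac12\log\det\big(I+\sigma^{-2}M_TM_T^\top\big).$$
If all other labels are known, those in $T$ have entropy about $|T|\log d$, and one pair supplies at most $\psi_M(T)$ nats about them. These constraints have the form of the capacity region of a Gaussian multiple-access channel (Cover and Thomas, 2006). The usual achievability proof needs independent codebooks, whereas here every competing hypothesis reuses the true inputs in another order. Nevertheless, the worst constraint determines the posterior entropy.

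**Theorem 2 (Entropy of a permutation behind a linear map).** Let $M$ be a known $d\times d$ matrix with $\|M\|\le K$. Let $Y=X\Pi M+\sigma Z$, where $\Pi$ is a uniform permutation matrix and $X,Z$ are $n\times d$ standard Gaussian matrices, all independent. For $d\ge2$ and $1\le n\le d$,
$$\Big|H(\Pi\mid X,Y)-\max_{T\subseteq[d]}\big\{|T|\log d-n\psi_M(T)\big\}\Big|\le C\,d\,n^{5/6},$$
where $C$ depends only on $K/\sigma$.

A proof is given in Appendix A.6. The error is $o(d\log d)$ when $n=O(\log d)$, and $M$ need not be random, sparse, or invertible. When $M$ is a multiple of the identity, the maximum reaches zero at the database alignment threshold.

The proof rests on a two-sided inequality for a single sample. When the Gram matrix is known, the information that a sample gives about the weights falls short of the log-determinant by exactly $I(x;y)$. The inequality ties this shortfall to the posterior mean.

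**Lemma 1 (Information shortfall and posterior mean).** Let $A$ be a random $p\times d$ matrix with finitely many values, where $p\le d$. Suppose that $A^\top A$ is deterministic and $\|A\|\le K$. Let $y=A^\top x+z$, where $x,z$ are standard Gaussian and $A,x,z$ are independent. Then
$$\frac{\|\mathbb EA\|_F^2}{2(1+K^2)}\le I(x;y)\le\frac\pi2(2K+1)\Big(d\;\mathbb E\big\|\mathbb E[A\mid x,y]\big\|_F^2\Big)^{1/2}.$$

A proof is given in Appendix A.5. The upper bound yields a dichotomy. Either every sample has delivered nearly maximal information, or a posterior draw already gets a positive fraction of the labels right. In the second case we remove those labels and repeat the argument.

## 7 Discussion

In the sparse teacher model, unpaired images determine the mapping approximately, up to the labels and signs of the voxels. The labels contain about $d\log d$ nats, and each recording supplies about $d\Psi/2$ nats until they are found. The ratio of these quantities is the threshold. A translator can therefore avoid ODC and reach the noise floor while its paired outputs span only $O(\log d)$ dimensions. Within this model, fixed measurement noise does not prevent optimal prediction at vanishing data scales.

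These are statements about a model, and we have not tested them on recordings. The translator in Theorem 1 takes exponential time. The relative error in Theorem 2 decays only as $(\log d)^{-1/6}$ at the threshold, so $n^*$ should not be read as a finite-size prediction. The proof of Proposition 3 uses the equal non-zero weights. The lower bound uses isotropic inputs, since correlations between voxels could themselves reveal labels. Noise in the inputs is not covered.

Two questions remain within the model: the optimal error when $N/d$ stays bounded, and whether $O(\log d)$ pairs suffice in polynomial time for fixed $a$.

### Broader Impact Statement

Methods that shorten the calibration of brain decoders would also make decoding without meaningful consent easier. The present results concern an idealized model and do not establish such a capability.

## A Supplementary Materials

Unnumbered constants $c,C>0$ may change between lines. They depend only on $a$ and $\sigma$, except in A.6, where they depend only on $K/\sigma$.

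### A.1 Properties of a typical teacher

**Moment bound.** Every column $v$ of $V$ satisfies
$$\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(4s)}\qquad(u\in\mathbb R^d). \tag{2}$$
To see this, separate the positive and negative coordinates of $u$ by Cauchy–Schwarz. The entries of a column are negatively associated (Joag-Dev and Proschan, 1983), so each of the two expectations is at most its value for independent entries. Hoeffding's lemma then gives (2).

**Concentration.** Let $\mathbb E_0$ denote expectation when $B$ has independent Bernoulli$(a)$ entries. The teacher law is this law conditioned on all column sums being $s$. That event has probability at least $(d+1)^{-d}$, because $s$ is the mode of the binomial distribution. Talagrand's (1995) inequality gives tails $Ce^{-cu^2/L^2}$ for convex $L$-Lipschitz functions of independent variables in $[0,1]$. Hence, if $F(B)$ is a difference of two such functions, then under the teacher law
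$$\Pr(|F-\mathbb E_0F|\ge u)\le C(d+1)^de^{-cu^2/L^2}. \tag{3}$$

**Lemma 2.** Fix $a$ and $\sigma$, and put $K=6/\sqrt a$.

(a) There is a sequence $\nu_d\to0$ such that $V$ is w.h.p. *regular*, meaning that
$$\|V\|\le K,\qquad\psi_V([d])\le\tfrac12d\Psi+\nu_dd,\qquad\psi_V(T)\ge\tfrac12|T|\Psi-\nu_dd\quad\text{for all }T.$$

(b) For every $\theta>0$ there is $t>0$ such that w.h.p. at most $\theta d$ singular values of $V$ are below $t$.

(c) For every $\delta\in(0,1/4)$ there is $\mu>0$ such that $V$ is w.h.p. *$\delta$-separating*. This means that the matrix $A$ of its first $r=\lceil\delta d\rceil$ columns satisfies $\|A^\top(v-v')\|^2\ge\mu$ for all possible columns $v,v'$ that differ in at least $\delta d$ entries.

*Proof.* For unit vectors $u,u'$, (2) gives $\Pr(u^\top Vu'>3/\sqrt a)\le e^{-9d}$. A union bound over two $1/4$-nets of size at most $9^d$ gives $\|V\|\le K$ w.h.p.

For spectral statistics we follow Guionnet and Zeitouni (2000). Let $g$ be smooth and even, with $g''$ integrable. Splitting $g''$ into its positive and negative parts writes $g$ as a difference of even convex Lipschitz functions. The sum of $g$ over the singular values of $V_T$ is then a difference of convex $O(1)$-Lipschitz functions of $B$. By (3), w.h.p. this sum is within $d^{3/4}$ of its $\mathbb E_0$-mean for all $2^d$ sets $T$.

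Take $g(u)=\frac12\log(1+u^2/\sigma^2)$. The Marchenko–Pastur theorem gives $\mathbb E_0\psi_V([d])=d\Psi/2+o(d)$. Log-determinants of principal submatrices are submodular, and the rows are exchangeable. Thus $\mathbb E_0\psi_V(T)$ is a concave function of $|T|$ that vanishes at zero, so it is at least $(|T|/d)\,\mathbb E_0\psi_V([d])$. This proves (a).

For (b), take a smooth bump $g$ that equals one on $[-t,t]$ and vanishes outside $[-2t,2t]$. The claim follows because the limiting law has no atom at zero.

For (c), fix $\zeta\in\{-1,0,1\}^d$ with sum zero and at least $\delta d$ non-zero entries. The $r$ coordinates of $A^\top\zeta$ are independent and have variance at least $(1-a)\delta$. They are asymptotically normal, uniformly in $\zeta$, by the central limit theorem for sampling without replacement (Hájek, 1960). For any $p>0$, there is therefore $t'>0$ such that each coordinate lies in $[-t',t']$ with probability at most $p$ for large $d$. At least half of them do so with probability at most $2^rp^{r/2}$, which is below $4^{-d}$ for small $p$. A union bound over at most $3^d$ vectors $\zeta=\sqrt s(v-v')$ proves (c) with $\mu=\delta t'^2/2$. ∎

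### A.2 Proof of Proposition 1

Reveal the inputs of the unpaired samples, so that there are $n+N$ pairs. The posterior of a column $v$ depends only on $X$ and the corresponding column $Y_k$ of $Y$. Let $\bar v$ be its mean and $D$ its Kullback–Leibler divergence from the prior.

The Donsker–Varadhan inequality and (2) give $\langle u,\bar v\rangle\le D+\|u\|^2/(4s)$ for every $u$. Taking $u=2s\bar v$ yields $s\|\bar v\|^2\le D$. Each entry of $Y_k$ has variance $1-a+\sigma^2$, so the Gaussian maximum-entropy bound gives
$$\mathbb ED=I(v;Y_k\mid X)\le\tfrac12(n+N)\log(1+\kappa).$$
Summing over the columns and using (1) proves the claim. ∎

### A.3 Proof of Proposition 2

Let $S_k$ be the support of column $k$ of $B$, and let $Q_j$ be the support of row $j$. The sample covariance of the unpaired features has entrywise error $O(\sqrt{\log d/N})$ w.h.p. For large $C$, rounding therefore recovers every $|S_k\cap S_l|$. Call distinct outputs $k,l$ neighbors if this number is positive. The following statements hold w.h.p.

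1. For all $i\ne j$, $|Q_j|=(1+o(1))s$ and $|Q_i\cap Q_j|\le5$. The first claim is a Chernoff bound. The second fails for a given pair with probability at most $(s^2/d)^6$.
2. Every $k\notin Q_j$ has at most five neighbors in $Q_j$. Given $Q_j$ and $S_k$, each member of $Q_j$ is independently a neighbor with probability at most $s^2/d$. When $|Q_j|\le2s$, the failure probability is at most $(2s^3/d)^6$.
3. For all $k\ne l$, at most ten other supports meet both $S_k\setminus S_l$ and $S_l\setminus S_k$. Each does so independently with probability at most $s^4/d^2$, so the failure probability is at most $(s^4/d)^{11}$.
4. Every $Q_j$ contains outputs $k,l$ with $S_k\cap S_l=\{j\}$. Among at least $s/3$ disjoint pairs in $Q_j$, each independently shares a second voxel with probability at most $s^2/d$.

Each failure probability is $o(d^{-2})$, which justifies the union bounds.

If $S_k\cap S_l=\{j\}$, then $k$, $l$, and their common neighbors form $Q_j$ together with at most ten extra outputs. The extra outputs are exactly those with at most fourteen neighbors in this set. Running over all $k,l$ with $|S_k\cap S_l|=1$ thus recovers the rows $w_j$ of $W$, without their labels.

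The pooled feature $\langle w_j,y\rangle$ has covariance $|Q_i\cap Q_j|/s$ with $x_i$. This is $1+o(1)$ for $i=j$ and $o(1)$ otherwise. Since $\sum_i|Q_i\cap Q_j|=s|Q_j|$, its variance is at most
$$\frac{|Q_j|^2+5s|Q_j|}{s^2}+\frac{\sigma^2|Q_j|}s=O(1).$$
By Bernstein's inequality, $C\log d$ pairs estimate all $d^2$ covariances to within $1/4$ w.h.p. Assigning each row to the voxel with the largest empirical covariance recovers $W$. ∎

### A.4 Proof of Proposition 3

Put $\omega_0=\eta/(64K^2)$. We will choose $\theta,\delta,\varepsilon\in(0,\omega_0]$ in this order. Write $V=[V_1,V_2]$, where $V_2$ contains the last $\ell=\lceil\theta d\rceil$ columns. We use $V_1$ to produce a short list of orthogonal matrices and test them on the independent block $V_2$.

**Step 1: a fixed orthogonal matrix.** For orthogonal $U$, define
$$\omega(U)=\frac1d\sum_i\Big(1-\sum_jU_{ij}^4\Big).$$
Let $m_i=\max_j|U_{ij}|$, so that $\sum_i(1-m_i^2)\le\omega(U)d$. Rows with $m_i^2>1/2$ attain their maxima in distinct columns. Replace these rows by the corresponding signed basis vectors, and complete the result to a signed permutation matrix $S$. Every row changes by at most $8(1-m_i^2)$ in squared norm. Hence
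$$\|U-S\|_F^2\le8\,\omega(U)\,d. \tag{4}$$

Let $\varrho(u)$ be the distance from $u$ to $\{-a,1-a\}$, and put
$$F_U=\sum_{i,k}\varrho\big(\sqrt s\,(UV_2)_{ik}\big).$$
Under $\mathbb E_0$, an entry in row $i$ of $\sqrt s\,UV_2$ is $\chi=\sum_jU_{ij}\xi_j$, with independent centered Bernoulli variables $\xi_j$. We use a weak form of the argument of Friedgut et al. (2002). In $q(\chi)=(\chi+a)(\chi-1+a)$, the term $2\sum_{j<k}U_{ij}U_{ik}\xi_j\xi_k$ is orthogonal to all other terms. Therefore
$$\mathbb E_0q(\chi)^2\ge2a^2(1-a)^2\Big(1-\sum_jU_{ij}^4\Big).$$
We also have $q(\chi)^2\le\varrho(\chi)^{1/2}(1+|\chi|)^{7/2}$, and $\chi$ is sub-Gaussian with an absolute constant. Cauchy–Schwarz gives $\mathbb E_0q(\chi)^2\le C(\mathbb E_0\varrho(\chi))^{1/2}$. Averaging over the rows, we obtain
$$\mathbb E_0F_U\ge c_0\,\omega(U)^2d\ell$$
for some $c_0=c_0(a)>0$.

Choose $\theta$ with $7\sqrt\theta\le c_0\omega_0^2/2$. The identity
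$$\varrho(u)=|u+a|+|u-1+a|-|u+a-\tfrac12|-\tfrac12$$
shows that $F_U$ is a difference of convex $2\sqrt{d\ell}$-Lipschitz functions of $B$. By (3), there is $c_1=c_1(a,\omega_0,\theta)>0$ such that, for large $d$,
$$\omega(U)\ge\omega_0\quad\Longrightarrow\quad\Pr\big(F_U\le7\sqrt\theta\,d\ell\big)\le e^{-2c_1d^2}. \tag{5}$$

**Step 2: counting candidates.** Let $\mathcal V_\eta$ be the set of $\delta$-separating values of $V$. Given $V_1$, let $\mathcal C$ be the set of first blocks $V_1'$ of matrices in $\mathcal V_\eta$ such that
$$\|V_1'^\top V_1'-V_1^\top V_1\|_F^2\le\varepsilon^2d.$$
Let $A,A'$ contain the first $r$ columns of $V_1,V_1'$, and let $v_k,v_k'$ be their $k$-th columns. If $\varepsilon^2\le\delta\mu/4$, then all but at most $\delta d$ columns satisfy
$$\|A'^\top v_k'-A^\top v_k\|^2<\mu/4.$$
Given $A'$, any two solutions $v_k'$ of this inequality differ in fewer than $\delta d$ entries, by separation. We can specify $V_1'$ by giving $A'$, the set of exceptional columns, their values, and then the remaining columns. With $H_{\rm b}$ denoting binary entropy,
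$$|\mathcal C|\le2^{rd}\cdot2^d\cdot2^{\delta d^2}\cdot e^{H_{\rm b}(\delta)d^2}.$$
Choose $\delta$ so that this is at most $e^{c_1d^2}$ for large $d$.

For each $V_1'\in\mathcal C$, fix an orthogonal $U_1$ minimizing $\|V_1'-U_1V_1\|_F$. This list of matrices is independent of $V_2$. By (5) and a union bound, w.h.p. every $U_1$ on the list satisfies
$$F_{U_1}\le7\sqrt\theta\,d\ell\quad\Longrightarrow\quad\omega(U_1)<\omega_0. \tag{6}$$

**Step 3: testing on the remaining columns.** Take $t$ from Lemma 2(b), and let $P$ project onto the eigenvectors of $V_1V_1^\top$ with eigenvalues below $t^2$. By interlacing, $\operatorname{rank}P\le\theta d+\ell\le3\theta d$ w.h.p. Given such a $V_1$, we have $\mathbb E_0\|PV_2\|_F^2\le3\theta\ell$. The function $\|PV_2\|_F$ is convex and $s^{-1/2}$-Lipschitz in $B$, so (3) gives $\|PV_2\|_F\le3\sqrt{\theta\ell}$ w.h.p. We now assume these events, (6), and $\|V\|\le K$.

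Let $V'$ satisfy the hypothesis of the proposition, so that $V_1'\in\mathcal C$. The inequality of Powers and Størmer (1970) bounds $\|G'^{1/2}-G^{1/2}\|_F^2$ by the nuclear norm of $G'-G$ for positive semidefinite $G,G'$. For our Gram matrices, this nuclear norm is at most $\varepsilon d$. Polar decomposition therefore gives an orthogonal $U$ with $\|V'-UV\|_F\le\sqrt{\varepsilon d}$.

By minimality of $U_1$, we have $\|(U-U_1)V_1\|_F\le2\sqrt{\varepsilon d}$. Since $V_1V_1^\top\succeq t^2(I-P)$, it follows that
$$\|(U-U_1)(I-P)\|_F\le2\sqrt{\varepsilon d}/t.$$
For sufficiently small $\varepsilon$,
$$\|U-U_1\|_F^2\le4\varepsilon d/t^2+12\theta d\le13\theta d,$$
$$\|V_2'-U_1V_2\|_F\le(1+2K/t)\sqrt{\varepsilon d}+6\sqrt{\theta\ell}\le7\sqrt{\theta\ell}.$$
The entries of $\sqrt s\,V_2'$ lie in $\{-a,1-a\}$. By Cauchy–Schwarz,
$$F_{U_1}\le\sqrt{d\ell s}\cdot7\sqrt{\theta\ell}\le7\sqrt\theta\,d\ell.$$
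Now (6) and (4) give a signed permutation matrix $S$ with
$$\|V'-SV\|_F\le\sqrt{\varepsilon d}+K\sqrt{13\theta d}+K\sqrt{8\omega_0d}\le8K\sqrt{\omega_0d}=\sqrt{\eta d}.$$
∎

### A.5 Proof of Lemma 1

Put $G=A^\top A$ and $\bar A=\mathbb EA$, and let $h$ denote differential entropy. Whatever the value of $A$, the output has law $\mathcal N(0,I+G)$.

**Lower bound.** The residual $y-\bar A^\top x$ has covariance $I+G-\bar A^\top\bar A$. The maximum-entropy bound and concavity of $\log\det$ give
$$
\begin{aligned}
I(x;y)&\ge h(y)-h(y-\bar A^\top x)\\
&\ge\tfrac12\log\det(I+G)-\tfrac12\log\det(I+G-\bar A^\top\bar A)\\
&\ge\tfrac12\operatorname{tr}\big[(I+G)^{-1}\bar A^\top\bar A\big]\ge\frac{\|\bar A\|_F^2}{2(1+K^2)}.
\end{aligned}
$$

**Upper bound.** Let $F(x,y)=\log\big(p(y\mid x)/p(y)\big)$ and $\hat A(x,y)=\mathbb E[A\mid x,y]$. Because the mixture is finite, $F$ is smooth with polynomially bounded derivatives. Differentiation gives
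$$\nabla_yF=\hat A(x,y)^\top x-\big(I-(I+G)^{-1}\big)y,\qquad\|\nabla_yF\|\le K\|x\|+\|y\|. \tag{7}$$
Let $\xi$ be an independent copy of $x$. For $r\in[0,1]$, put
$$x_r=rx+\sqrt{1-r^2}\,\xi,\qquad\varphi(r)=\mathbb EF(x_r,y).$$
Then $\varphi(1)=I(x;y)$, and $\varphi(0)\le0$ by Jensen's inequality.

Given $A$, the pair $(x_r,y)$ is Gaussian with cross-covariance $rA$, and its marginals do not depend on $r$. The Gaussian interpolation formula, followed by integration by parts in $\xi$, gives for $r<1$
$$\varphi'(r)=\mathbb E\sum_{j,k}A_{jk}\frac{\partial^2F}{\partial x_j\partial y_k}(x_r,y)=\frac{\mathbb E\langle A,J_r\rangle}{\sqrt{1-r^2}},\qquad J_r=\mathbb E_\xi\big[\xi\,\nabla_yF(x_r,y)^\top\big].$$
The matrix $J_r$ is a function of $(x,y)$ alone, so $\mathbb E\langle A,J_r\rangle=\mathbb E\langle\hat A(x,y),J_r\rangle$. The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality and (7) therefore give
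$$\mathbb E\|J_r\|_F^2\le\mathbb E\|\nabla_yF(x_r,y)\|^2\le(2K+1)^2d.$$
Cauchy–Schwarz and $\int_0^1(1-r^2)^{-1/2}\,dr=\pi/2$ complete the proof. ∎

### A.6 Proof of Theorem 2

By rescaling, assume $\sigma=1$, and write $\psi=\psi_M$. Let $\mathfrak S_T$ be the group of permutation matrices that fix every index outside $T$. In the *$T$-problem*, $\Pi$ is uniform on $\mathfrak S_T$. Write $\Pi_T$ for its $T\times T$ block and $\mathcal D_i$ for the first $i$ pairs. Define
$$H_T=H(\Pi\mid\mathcal D_n),\qquad q_T=\mathbb E\big\|\mathbb E[\Pi_T\mid\mathcal D_n]\big\|_F^2.$$

**Step 1: a common probability space.** For $g=(X,Z)$, let
$$w_\tau(g)=\exp\Big(\tfrac12\|Z\|_F^2-\tfrac12\|Z+X(I-\tau)M\|_F^2\Big),\qquad f_T(g)=\log\sum_{\tau\in\mathfrak S_T}w_\tau(g).$$
In the $T$-problem, the posterior probability of $\Pi\tau$ is $w_\tau e^{-f_T}$ evaluated at $(X\Pi,Z)$, which is again standard Gaussian. Consequently,
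$$H_T=\mathbb Ef_T,\qquad q_T=\mathbb E\sum_{\tau\in\mathfrak S_T}w_\tau e^{-f_T}\,\mathrm{fix}_T(\tau), \tag{8}$$
where $\mathrm{fix}_T(\tau)$ counts the fixed points of $\tau$ in $T$.

Each $\log w_\tau$ is a quadratic form of bounded operator norm. Hence, for some $L=L(K)>0$,
$$\|\nabla f_T(g)\|\le L\|g\|. \tag{9}$$
The Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla f\|^2/8}$$
for a smooth function $f$ of a standard Gaussian vector. For $f=f_T$ and $\lambda=\pm1/(\pi L\sqrt n)$, the right side is at most $(1-\frac1{4n})^{-nd}\le e^{d/2}$. A union bound shows that, with probability at least $1-e^{-d}$,
$$\max_T|f_T-H_T|\le3\pi L\,d\sqrt n. \tag{10}$$

**Step 2: an identity and the lower bound.** In the $T$-problem, subtract the known contribution of the rows outside $T$ and discard the corresponding inputs. Each pair then has the form in Lemma 1, with $A=\Pi_TM_T$. Since $y^{(i)}$ is Gaussian and independent of $\mathcal D_{i-1}$, the $i$-th pair reduces the entropy of $\Pi$ by
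$$h(y^{(i)}\mid x^{(i)},\mathcal D_{i-1})-h(z)=\psi(T)-I(x^{(i)};y^{(i)}\mid\mathcal D_{i-1}).$$
Summing over $i$ gives
$$H_T=\log|T|!-n\psi(T)+\sum_{i=1}^nI(x^{(i)};y^{(i)}\mid\mathcal D_{i-1}). \tag{11}$$
We have $f_{[d]}\ge f_T$ and $\log|T|!\ge|T|\log d-d$. Thus $H_{[d]}\ge|T|\log d-n\psi(T)-d$ for every $T$.

**Step 3: small overlap.** Put $\delta=n^{-1/3}$, and suppose that $q_T\le\delta d$. Posterior means form a martingale, so $\mathbb E\|\mathbb E[A\mid\mathcal D_i]\|_F^2\le K^2\delta d$ for all $i\le n$. Apply the upper bound of Lemma 1 conditionally on $\mathcal D_{i-1}$, and then use Jensen's inequality. Each term of the sum in (11) is at most $Cd\sqrt\delta$, so
$$H_T\le|T|\log d-n\psi(T)+Cnd\sqrt\delta. \tag{12}$$

**Step 4: large overlap.** Suppose that $q_T>\delta d$. By (8), the posterior mass of $\{\tau:\mathrm{fix}_T(\tau)\ge\delta d/2\}$ has mean greater than $\delta/2$. It is therefore at least $\delta/4$ with probability at least $\delta/4$. Since $\delta/4>e^{-d}$, this event intersects the event (10).

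Every such $\tau$ lies in $\mathfrak S_{T'}$ for some $T'\subset T$ with $|T'|\le|T|-\delta d/2$. At a point of the intersection,
$$\frac\delta4\,e^{f_T}\le2^d\max_{T'}e^{f_{T'}},$$
where the maximum is over these subsets. By (10), one of them satisfies
$$H_T\le H_{T'}+Cd\sqrt n. \tag{13}$$

**Step 5: iteration.** Starting from $[d]$, apply (13) until reaching a set $T$ with $q_T\le\delta d$. This takes at most $2/\delta$ steps, since each step removes at least $\delta d/2$ indices and $q_\varnothing=0$. Applying (12) to the final set gives
$$H_{[d]}\le\max_T\{|T|\log d-n\psi(T)\}+Cd\big(n\sqrt\delta+\sqrt n/\delta\big).$$
Both terms in the parentheses equal $n^{5/6}$. ∎

### A.7 Proof of Theorem 1

Let $m=\lceil n^*\rceil$. For regular $M$ and every $T$, we have $|T|\log d-m\psi_M(T)\le m\nu_dd$. Theorem 2 therefore gives, uniformly over regular $M$,
$$H(\Pi\mid\mathcal D_m)=o(d\log d). \tag{14}$$
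The same bound holds after changing the signs of rows of $M$, since this preserves $\|M\|$ and $\psi_M$.

**Part (ii).** The rows of $V$ are exchangeable. We may therefore write $V=\Pi M$, where $M$ has the law of $V$ and $\Pi$ is an independent uniform permutation matrix. Reveal $M$, which can only lower the optimal error. The law of the unpaired features depends only on $M^\top M$. Given $M$, they are independent of $\Pi$ and the pairs, so they can be discarded.

Fix a regular $M$, and let $e_i=\mathbb E\|\mathbb E[V\mid\mathcal D_i]\|_F^2$, which is nondecreasing in $i$. By (11) and (14),
$$\sum_{i=1}^mI(x^{(i)};y^{(i)}\mid\mathcal D_{i-1})=H(\Pi\mid\mathcal D_m)-\log d!+m\psi_M([d])=o(d\log d).$$
By the lower bound of Lemma 1, each term with $i>n$ is at least $c\,e_n$. There are at least $\beta n^*$ such terms, so $e_n=o(d)$. Non-regular matrices have probability $o(1)$, and $\|V\|_F^2\le d$ always. Equation (1) proves (ii).

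**Part (i).** Fix a small $\eta>0$. The translator has three stages and returns $\hat V=0$ if any stage has no candidate.

*Stage 1: fitting the unpaired features.* Let $\hat\Sigma$ be the average of $yy^\top$ over the unpaired samples, and put $\hat G=\hat\Sigma-\sigma^2I-a\mathbf 1\mathbf 1^\top$. The covariance $\Sigma$ of $y$ given $V$ has trace $(1+\sigma^2)d$. Hence
$$\mathbb E\big[\|\hat G-V^\top V\|_F^2\mid V\big]=\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2}N\le\frac{2(1+\sigma^2)^2d^2}N=o(d).$$
Let $\tilde V$ minimize $\|\tilde V^\top\tilde V-\hat G\|_F$ over the regular members of $\mathcal V_\eta$. W.h.p., $V$ is among these members, and $\|\tilde V^\top\tilde V-V^\top V\|_F^2\le\varepsilon^2d$. Proposition 3 then gives
$$V=\Pi D\tilde V+\Delta,\qquad\|\Delta\|_F^2\le\eta d,$$
for a permutation matrix $\Pi$ and a diagonal sign matrix $D$. From now on we condition on $V$ and the unpaired data, within this event.

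*Stage 2: listing labelings.* For each diagonal sign matrix $D'$, use the first $m$ pairs to compute the posterior $p_{D'}$ over permutations in the model of Theorem 2 with $M=D'\tilde V$. Define
$$\mathcal L=\big\{\Pi'D'\tilde V:\ p_{D'}(\Pi')\ge e^{-\eta^{1/4}d\log d}\big\}.$$
Then $|\mathcal L|\le2^de^{\eta^{1/4}d\log d}$.

Let $f$ be the function $f_{[d]}$ of A.6 for the matrix $D\tilde V/\sigma$. For the actual data,
$$-\log p_D(\Pi)=f(X\Pi,\,Z+X\Delta/\sigma).$$
By (14), $\mathbb Ef(X\Pi,Z)=o(d\log d)$. By (9), perturbing the argument $g=(X\Pi,Z)$ by $e=(0,X\Delta/\sigma)$ changes $f$ by at most $L(\|g\|+\|e\|)\|e\|$. Here $\mathbb E\|g\|^2=2md$ and $\mathbb E\|e\|^2\le\eta md/\sigma^2$. Therefore
$$\mathbb E[-\log p_D(\Pi)]\le\big(C\sqrt\eta+o(1)\big)\,d\log d.$$
Markov's inequality shows that $\Pi D\tilde V\in\mathcal L$ with probability at least $1-C\eta^{1/4}-o(1)$.

*Stage 3: selecting a candidate.* For large $d$, there remain $n'=n-m\ge\beta n^*/2$ pairs $(X',Y')$, which are independent of $\mathcal L$. Let $\hat V$ minimize $\|Y'-X'V'\|_F^2$ over $V'\in\mathcal L$.

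For a fixed $V'\in\mathcal L$, the rows of the residual are independent centered Gaussian vectors whose covariance has norm at most $4K^2+\sigma^2$. Bernstein's inequality gives, for $0<u\le1$,
$$\Pr\Big(\Big|\tfrac1{n'}\|Y'-X'V'\|_F^2-\|V-V'\|_F^2-\sigma^2d\Big|>ud\Big)\le2e^{-cu^2n'd}.$$
Take $u=\eta^{1/9}$. Since $2/9<1/4$, the union bound over $\mathcal L$ tends to zero when $\eta$ is small enough in terms of $a$, $\sigma$, and $\beta$. With probability at least $1-C\eta^{1/4}-o(1)$, we obtain
$$\|\hat V-V\|_F^2\le(\eta+2\eta^{1/9})\,d.$$
In all cases $\|\hat V-V\|_F^2\le4d$. The prediction $\hat y_{\rm te}=(\hat V+\mathbb EW)^\top x_{\rm te}$ thus gives
$$\limsup_{d\to\infty}R^*(n,N)\le\sigma^2+C\eta^{1/9}.$$
Letting $\eta\to0$ proves (i). ∎
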